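# Bounding the value of learning about a changing state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent with quadratic loss observes signals of a changing scalar state. I compare the sum of the signals' immediate values, which bounds a myopic agent's expected spending, with the state's mean-square variation. If the state and signals are Gaussian, then value never exceeds variation, and Brownian motion is extremal. For any finite-variance process and monotone signals of the current state, value is at most $256/27$ times an adaptive version of the variation. Without monotonicity, the worst-case ratio over $N$ periods has order $(\log N)^2$.

## 1 Introduction

This paper asks whether news about a changing state can be worth more than the state moves. I start from the model of Davies (2024), in which an agent with quadratic loss pays $c$ per unit of signal precision. Suppose he is myopic and the state is a Brownian motion with scale $\sigma$. Davies' steady-state precision then implies that he spends

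$$\sigma^2\Delta t\cdot\frac{\sqrt c}{\sqrt c+\sigma^2\Delta t}$$

per time step of length $\Delta t$. This is less than the variance of the state's increment, and the ratio of the two tends to one as $\Delta t\to0$, whatever the price.

I show that this is the extreme case of a general bound. The bound applies to the signals' *total value*: the sum over periods of the reductions in current expected loss that they deliver. This sum has three readings:

- *Spending*: it caps what a myopic agent expects to pay for the signals, under any cost function.
- *Revenue*: it is what a seller can expect to collect from him through take-it-or-leave-it offers.
- *Belief movement*: it is the expected sum of his squared revisions to his estimate of the current state.

Section 2 sets up the model and defines the state's variation.

Section 3 treats Gaussian states and signals. Proposition 1 says that total value plus remaining uncertainty is at most the variation. It holds for all covariance functions, signal times, and precisions. When every signal has positive value, equality characterizes independent increments.

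Section 4 uses this bound to show that Davies' Brownian solutions are worst cases. Suppose time steps are equal and initial uncertainty is not too large. Then no Gaussian process whose levels and increments have smaller variances makes a myopic agent buy more cumulative precision. No such process, Gaussian or not, leaves a forward-looking agent worse off.

Section 5 allows any finite-variance state and history-dependent signals of its current value. Proposition 3 bounds total value by $256/27$ times the state's adaptive variation, provided higher states lead on average to higher actions. Proposition 4 shows that, without this proviso, the worst-case ratio grows like $(\log N)^2$.

I relate these results to earlier work in Section 6 and list open questions in Section 7. The proofs are in Appendix A.

## 2 Model

### 2.1 The agent's environment

**The state.** The agent acts at fixed times $0\le t_1<t_2<\cdots$. The states $\theta(t_n)$ are real random variables with finite variances and a known joint distribution. I write

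$$x_n\equiv\theta(t_n)-\mathrm E[\theta(t_n)]\quad\text{and}\quad x_0\equiv0.$$

**Signals.** Let $\mathcal H_n\equiv(s_1,\dots,s_n)$ be the signal history, with $\mathcal H_0$ empty. Each signal has the form

$$s_n=F_n(\theta(t_n),\mathcal H_{n-1},U_n),\tag{1}$$

where $U_1,U_2,\dots$ are independent of each other and of the state process. Thus the agent can choose his experiment using past signals, but its outcome depends on the state's path only through the current value.

Signals are *Gaussian* if $s_n=\theta(t_n)+\varepsilon_n$ with independent errors $\varepsilon_n\sim\mathcal N(0,1/p_n)$. A signal with precision $p_n=0$ is uninformative.

**Values and spending.** At time $t_n$, the agent takes an action $a_n$ and loses $(a_n-\theta(t_n))^2$. His best action is $a_n^*=\mathrm E[\theta(t_n)\mid\mathcal H_n]$. Define the residual variance, posterior variance, and revision

$$R_n\equiv\mathrm{Var}(x_n\mid\mathcal H_{n-1}),\qquad V_n\equiv\mathrm{Var}(x_n\mid\mathcal H_n),\qquad \Delta_n\equiv\mathrm E[x_n\mid\mathcal H_n]-\mathrm E[x_n\mid\mathcal H_{n-1}].$$

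The *value* of $s_n$ is $\mathrm E[R_n-V_n]=\mathrm E[\Delta_n^2]$. The *total value* of the first $N$ signals is

$$S_N\equiv\sum_{n=1}^N\mathrm E[R_n-V_n].$$

A myopic agent minimizes his current expected loss plus the current signal's cost. He can decline a signal for free, so his expected spending through time $t_N$ is at most $S_N$.

**Variation.** For a set $A=\{n_1<\dots<n_k\}\subseteq\{1,\dots,N\}$, let

$$q(A)\equiv\sum_{j=1}^k(x_{n_j}-x_{n_{j-1}})^2,\qquad n_0\equiv0.$$

The state's *variation* is

$$Q_N\equiv\max_A\mathrm E[q(A)],$$

where the maximum is over non-random sets. Its *adaptive variation* $\overline Q_N\ge Q_N$ is the supremum of $\mathrm E[q(A)]$ over random sets chosen without foresight. This means that whether $n\in A$ depends only on $x_1,\dots,x_n$ and on a randomization device independent of the state process. Neither quantity depends on the signals.

For example, if $(x_n)$ is a martingale, then $Q_N=\overline Q_N=\mathrm E[x_N^2]$ by optional sampling. So a Brownian motion with scale $\sigma$ and initial variance $\sigma_0^2$ has $Q_N=\sigma_0^2+\sigma^2t_N$.

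### 2.2 Discussion of the definitions

**The martingale benchmark.** For any process,

$$R_n=V_{n-1}+\mathrm{Var}(x_n-x_{n-1}\mid\mathcal H_{n-1})+2\,\mathrm{Cov}(x_{n-1},x_n-x_{n-1}\mid\mathcal H_{n-1}).$$

For a martingale the covariance vanishes, and summing over $n$ gives $S_N+\mathrm E[V_N]=Q_N$. For other processes, the state's movement can amplify the agent's existing errors. Bounding the covariances one at a time does not control this effect: with $N$ increments of variance $1/N$, the Cauchy-Schwarz inequality only gives a total of order $\sqrt N$.

**Maximizing over sets.** It is not enough to add up the variances of consecutive increments. Take Davies' linear process with a known intercept, so that $\theta(t)=\beta t$ with $\beta\sim\mathcal N(0,\sigma^2)$. As the times fill $[0,T]$, the sum of those variances vanishes. But after his first purchase, a myopic agent spends $\sqrt c\,(1-t_{n-1}^2/t_n^2)$ at each time $t_n$. If $\sigma^2T^2>\sqrt c$, then his total spending tends to $\sqrt c\log(\sigma^2T^2/\sqrt c)>0$.

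**Immediate values.** I credit each signal only with its effect on the current action. My bounds on $S_N$ hold however the signals are chosen. However, a forward-looking agent can spend more than $S_N$ because he also pays for future benefits. Section 4 bounds his overall cost instead.

## 3 Gaussian states and signals

Proposition 1 says that the martingale identity survives as an inequality for every Gaussian process.

**Proposition 1.** *Suppose the state follows a Gaussian process and the signals are Gaussian with non-random precisions $p_n\in[0,\infty)$. Then, for each $N$,*

$$S_N+V_N\le Q_N.\tag{2}$$

*Equality holds if the increments $x_n-x_{n-1}$ with $1\le n\le N$ are independent. If each of $s_1,\dots,s_{N-1}$ has positive value, then equality holds only in that case.*

The proof compares the agent with a forecaster who never extrapolates. This forecaster averages her previous estimate with each new signal, using the same weight on that signal as the agent does. Her mean squared errors are at least as large as his, and they come from noise and from lag. Without the noise, her estimate is the average estimate of someone who sees the state perfectly at random times. This ties her lag to the state's changes between those times, and hence to $Q_N$.

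Now let precision cost $c>0$ per unit. By Lemma 1 of Davies (2024), a myopic agent chooses $p_n^*=\max\{1/\sqrt c-1/R_n,0\}$ and obtains $V_n=\min\{R_n,\sqrt c\}$. Applying (2) at the time of his last purchase gives

$$c\sum_{n=1}^Np_n^*\le\max\{Q_N-\sqrt c,\,0\}.\tag{3}$$

This bound is sharp. Suppose the state is a Brownian motion with $\sigma_0^2\le\sqrt c$ and the times fill $[0,T]$. Whenever the agent buys, he pays the share $\sqrt c/R_n$ of the signal's value. This share tends uniformly to one, so the gap between the two sides of (3) vanishes.

## 4 The Brownian motion as a worst case

Fix a Brownian motion with scale $\sigma>0$ and initial variance $\sigma_0^2$. I call another process *dominated* if

$$\mathrm{Var}(\theta(t_n))\le\sigma_0^2+\sigma^2t_n\quad\text{and}\quad\mathrm{Var}(\theta(t_n)-\theta(t_m))\le\sigma^2|t_n-t_m|$$

for all $m$ and $n$. Davies' Ornstein-Uhlenbeck process with the same parameters is one example. Dominated processes need not be Markov or stationary.

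Domination does not order demands period by period. Suppose $\sigma_0^2\ge\sqrt c$, and take a Gaussian state with variance $\sqrt c$. Let it stay fixed until a late time $t_n=t_{n-1}+1$, when it is multiplied by $1+\sigma/c^{1/4}$. This process is dominated. Yet $R_n=(c^{1/4}+\sigma)^2>\sqrt c+\sigma^2$, so $p_n^*$ exceeds its Brownian counterpart.

Proposition 2 shows that domination does order *cumulative* demands. It also covers a forward-looking agent with discount factor $\delta$, who minimizes

$$\sum_{n=1}^\infty\delta^{n-1}\,\mathrm E[V_n+cp_n].\tag{4}$$

Suppose the state is Brownian and time steps have unit length. Davies (2024, Proposition 2) shows that this agent optimally sets $V_n=\min\{R_n,V\}$, where $V>0$ solves

$$\frac1c=\frac1{V^2}-\frac{\delta}{(V+\sigma^2)^2}.\tag{5}$$

**Proposition 2.** *Let $t_{n+1}=t_n+1$ for each $n$. Suppose the state is dominated and the signals are Gaussian.*

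*(i) Suppose the state is Gaussian and $\sigma_0^2+\sigma^2t_1\le\sqrt c+\sigma^2$. Then, for every $N$, the myopic agent's cumulative precision $\sum_{n\le N}p_n^*$ and posterior variance $V_N$ are no larger than under the Brownian motion.*

*(ii) Let $\delta\in(0,1)$, let $V$ solve (5), and suppose $\sigma_0^2+\sigma^2t_1\le V+\sigma^2$. Then, whether or not the state is Gaussian, the infimum of (4) is no larger than under the Brownian motion.*

The conditions on $\sigma_0^2$ say that the Brownian agent's first purchase is no larger than his steady-state purchase.

Two forces drive the result. First, by Proposition 1, a dominated state cannot have generated more value than the Brownian motion by any date, given the same target variance. Second, the precision needed to restore that target is concave in the variance to be removed. So uncertainty is most expensive when it arrives evenly, as it does under the Brownian motion.

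## 5 Other states and signals

This section allows any finite-variance state and any signals of the form (1). Posterior variances are now random, and the agent's choices can depend on what he has seen.

### 5.1 Monotone signals

I call $s_n$ *monotone* if $\mathrm E[a_n^*\mid\theta(t_n),\mathcal H_{n-1}]$ is non-decreasing in $\theta(t_n)$ after almost every history. Signals with monotone likelihood ratios have this property under every prior. For such signals, higher states produce stochastically higher signals, and higher signals produce higher posterior means (Milgrom, 1981). Examples of monotone signals include additive Gaussian or log-concave noise, threshold tests, and perfect or uninformative signals.

**Proposition 3.** *Suppose the states have finite variances and every signal is monotone. Then, for each $N$,*

$$S_N\le\frac{256}{27}\,\overline Q_N.\tag{6}$$

*No constant below $7/6$ can replace $256/27$. No finite constant works for all $N$ if $Q_N$ replaces $\overline Q_N$.*

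In particular, Davies' myopic agent spends less than $9.5\,\overline Q_N$ in expectation when learning about any non-degenerate state with finite variances. This holds at every price and on every schedule, even when his optimal precisions have no closed form.

The proof builds a proxy for the state. The proxy moves only when it must in order to stay close to the state, so that the movement that creates uncertainty about it can be charged to $\overline Q_N$. This limits how much the agent can learn about the proxy. Monotonicity then ensures that he cannot learn about the state without learning a fixed fraction as much about the proxy.

### 5.2 Arbitrary signals

A non-monotone signal can reveal a state's fine details while hiding its level. Proposition 4 determines how much extra value this can create.

**Proposition 4.** *Let $L\equiv\lfloor\log_2N\rfloor$.*

*(i) For any finite-variance states and any signals, $S_N\le(L+1)^2Q_N$.*

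*(ii) If $L>7$, then there are bounded states and signals of the form (1) with*

$$S_N\ge\left(\frac{L-7}{70}\right)^2\overline Q_N>0.$$

So the worst-case ratio has order $(\log N)^2$ under either definition of variation.

In the example behind part (ii), the agent sees only the state's fractional part. The state contains $L$ components, each of which moves on its own time scale. Together they have about as much variation as any one of them. But each signal carries a little news about all $L$ components, and these pieces of news point in the same direction.

## 6 Related literature

The closest paper is Davies (2024). He solves the myopic problem for Brownian and Ornstein-Uhlenbeck states, and gives a recursion for other Gaussian processes. He also solves the forward-looking problem for Brownian states. Davies (2026) extends that solution to AR(1) states, and shows that steady-state costs rise with persistence when the shock variance is held fixed. His comparison is within a parametric Markov family. Proposition 2 compares the Brownian motion with a class defined only by variance bounds. Weber and Nguyen (2018), Immorlica et al. (2021), and Barilla (2025) also study costly learning about particular Markov states. Their aim is to characterize good policies, whereas mine is to bound what any policy can deliver.

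For a fixed state, expected belief movement equals expected uncertainty reduction. Augenblick and Rabin (2021) turn this identity into a test of Bayesian updating. Frankel and Kamenica (2019) connect it to the value of information in general decision problems, and Ely et al. (2015) use squared belief movement to measure surprise. The martingale benchmark in Section 2.2 is a direct extension of the identity. Propositions 1, 3, and 4 describe what remains of it when the state's changes are predictable.

Work on Gaussian process bandits bounds sums of residual variances by the signals' mutual information with the state (Srinivas et al., 2010). Those bounds depend on the noise level. The right-hand sides of (2) and (6) depend only on the state.

My proofs borrow several devices. The forecaster in Section 3 uses exponential smoothing, as in Muth (1960). Such smoothing also describes average beliefs under sticky information (Mankiw and Reis, 2002), a parallel with noisy information that Coibion and Gorodnichenko (2015) exploit. The proxy in Section 5.1 is a version of the "play" operator from hysteresis theory (Krasnosel'skii and Pokrovskii, 1989), with a band that I tie to the agent's beliefs. Proposition 4(i) uses the dyadic argument behind the Rademacher-Menshov theorem, and my examples use Faber-Schauder tent functions. Kashin and Saakyan (1989) cover both.

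## 7 Conclusion

With quadratic loss and monotone signals of a scalar state, total value is at most a constant multiple of the state's adaptive variation. In the Gaussian model, the constant is one and the ordinary variation suffices. Without monotonicity there is no such constant.

These bounds are one-sided: the state $\theta(t_n)=(-1)^n\beta$ moves a lot but offers little to learn. I have not found the best constant in Proposition 3, which lies between $7/6$ and $256/27$. I also do not know which restrictions on signals give similar bounds for vector states or other loss functions.

## A Proofs

### A.1 Ancillary results

**Lemma A.1.** *Let $z_0=0$ and $z_n=z_{n-1}+\lambda_n(x_n-z_{n-1})$. Suppose each $\lambda_n\in[0,1]$ depends only on $x_1,\dots,x_n$ and on a randomization device independent of the state process. Then*

$$\sum_{n=1}^N\mathrm E\left[(x_n-z_{n-1})^2-(x_n-z_n)^2\right]\le\overline Q_N.$$

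*If the $\lambda_n$ are non-random, then $Q_N$ can replace $\overline Q_N$.*

*Proof.* For any sequence $w$ with $w_0=0$, define

$$\begin{aligned}G(w)&\equiv\sum_{n=1}^N\left[(x_n-w_{n-1})^2-(x_n-w_n)^2\right]+(x_N-w_N)^2\\&=\sum_{n=1}^N\left[(x_n-w_{n-1})^2-(x_{n-1}-w_{n-1})^2\right].\end{aligned}$$

The first line shows that it suffices to bound $\mathrm E[G(z)]$. The second shows that $G$ is affine in $w$.

Draw independent uniform variables $\xi_n$ on $[0,1]$, independently of everything else, and let $A=\{n\le N:\xi_n<\lambda_n\}$. Set $Z_0=0$. Let $Z_n=x_n$ if $n\in A$, and let $Z_n=Z_{n-1}$ otherwise. Both $|z_n|$ and $|Z_n|$ are at most $\max_{i\le n}|x_i|$, so they are square-integrable.

By induction, the expectation of $Z_n$ given the full sequences $(x_i)$ and $(\lambda_i)$ equals $z_n$. Since $G$ is affine, $\mathrm E[G(z)]=\mathrm E[G(Z)]$. But the first line gives $G(Z)=q(A\cup\{N\})$. The set $A\cup\{N\}$ is chosen without foresight, so $\mathrm E[G(Z)]\le\overline Q_N$. If the $\lambda_n$ are non-random, then this set is independent of the state, so $\mathrm E[G(Z)]\le Q_N$. ∎

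**Lemma A.2.** *Let $\alpha\in(0,1)$ and let $\phi$ be non-decreasing. Suppose $X$, $Z$, and $\phi(X)$ are square-integrable, and let $y=\mathrm E[Z]$. If $Z$ lies between $X$ and $y+\alpha(X-y)$ almost surely, then*

$$\mathrm{Cov}(Z,\phi(X))\ge\alpha^2\,\mathrm{Cov}(X,\phi(X)).$$

*Proof.* After translating, we can assume $y=0$ and $\phi(0)=0$. Both sides are additive in $\phi=\max\{\phi,0\}+\min\{\phi,0\}$. Replacing $(X,Z,\phi(\cdot))$ with $(-X,-Z,-\phi(-\,\cdot))$ swaps the roles of the two summands. So we can also assume that $\phi$ is non-negative and vanishes on $(-\infty,0]$. Then

$$\mathrm{Cov}(Z,\phi(X))=\mathrm E[Z\phi(X)]\ge\alpha\,\mathrm E[X\phi(X)].$$

The positive and negative parts of $X$ and $Z$ satisfy

$$\alpha\,\mathrm E[X^-]\le\mathrm E[Z^-]=\mathrm E[Z^+]\le\mathrm E[X^+],$$

so $-\mathrm E[X]\le(1/\alpha-1)\,\mathrm E[X^+]$. Moreover, $X^+$ and $\phi(X)$ are both non-decreasing in $X$, so

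$$\mathrm E[X^+]\,\mathrm E[\phi(X)]\le\mathrm E[X^+\phi(X)]=\mathrm E[X\phi(X)].$$

Therefore

$$\mathrm{Cov}(X,\phi(X))=\mathrm E[X\phi(X)]-\mathrm E[X]\,\mathrm E[\phi(X)]\le\frac1\alpha\,\mathrm E[X\phi(X)].$$

Combining the first and last displays proves the claim. ∎

**Lemma A.3.** *Let $N=2^L$. For each level $j\in\{1,\dots,L\}$, split $\{1,\dots,N\}$ into consecutive blocks $I=\{a+1,\dots,a+2^j\}$. Give each block a coefficient $\eta_I\in[-1,1]$. Define $f_j(0)=0$ and*

$$f_j(n)=2^{-j/2}\,\eta_I\min\{n-a,\ a+2^j-n\}\quad\text{for }n\in I.$$

*Then, for $0\le m<n\le N$,*

$$\sum_{j=1}^L|f_j(n)-f_j(m)|\le7\sqrt{n-m}\quad\text{and}\quad\sum_{j=1}^L(f_j(n)-f_j(m))^2\le4(n-m).$$

*Proof.* Let $h=n-m$. Each $f_j$ changes by at most $2^{-j/2}$ per step and satisfies $|f_j|\le2^{j/2}/2$. So

$$|f_j(n)-f_j(m)|\le\min\{2^{j/2},\,2^{-j/2}h\}.$$

Use the first bound when $2^j\le h$ and the second otherwise. Summing the geometric series bounds the first sum by $2\sqrt h/(1-2^{-1/2})<7\sqrt h$ and the second by $2h+2h$. ∎

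### A.2 Main results

**Proof of Proposition 1.** Let $\kappa_n\equiv p_nR_n/(1+p_nR_n)\in[0,1)$. Gaussian updating gives $V_n=(1-\kappa_n)R_n$ and

$$\mathrm E[x_n\mid\mathcal H_n]=(1-\kappa_n)\,\mathrm E[x_n\mid\mathcal H_{n-1}]+\kappa_n(x_n+\varepsilon_n),\tag{7}$$

where $\kappa_n\varepsilon_n\equiv0$ if $p_n=0$. Thus $s_n$ has value $\kappa_nR_n$, and $\mathrm{Var}(\kappa_n\varepsilon_n)=\kappa_n(1-\kappa_n)R_n$.

Starting from $\hat x_0=z_0=0$, define

$$\hat x_n=(1-\kappa_n)\hat x_{n-1}+\kappa_n(x_n+\varepsilon_n)\quad\text{and}\quad z_n=(1-\kappa_n)z_{n-1}+\kappa_nx_n$$

for $n<N$. The difference $\hat x_n-z_n$ is a linear combination of the errors, so it has mean zero and is independent of the state. Its variance $\nu_n$ satisfies $\nu_0=0$ and

$$\nu_n=(1-\kappa_n)^2\nu_{n-1}+\kappa_n(1-\kappa_n)R_n.\tag{8}$$

Since $\hat x_{n-1}$ is a function of $\mathcal H_{n-1}$, we have

$$R_n\le\widetilde R_n\equiv\mathrm E[(x_n-\hat x_{n-1})^2]=\mathrm E[(x_n-z_{n-1})^2]+\nu_{n-1}.\tag{9}$$

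Let $\omega_n=1-(1-\kappa_n)^2$ for $n<N$, and let $\omega_N=1$. Apply Lemma A.1 with $\lambda_n=\kappa_n$ for $n<N$ and $\lambda_N=1$. This gives

$$\sum_{n=1}^N\omega_n\,\mathrm E[(x_n-z_{n-1})^2]\le Q_N.$$

By (8), we have $\omega_n\nu_{n-1}=\nu_{n-1}-\nu_n+\kappa_n(1-\kappa_n)R_n$ for $n<N$. Hence

$$\sum_{n=1}^N\omega_n\nu_{n-1}=\sum_{n=1}^{N-1}\kappa_n(1-\kappa_n)R_n.$$

Add the last two displays, and use (9) and the identity $\omega_n-\kappa_n(1-\kappa_n)=\kappa_n$ for $n<N$. We obtain

$$\sum_{n=1}^{N-1}\kappa_nR_n+R_N+\sum_{n=1}^N\omega_n(\widetilde R_n-R_n)\le Q_N.\tag{10}$$

The first two terms sum to $S_N+V_N$ and the third is non-negative. This proves (2).

If the increments are independent, then $R_n=V_{n-1}+\mathrm{Var}(x_n-x_{n-1})$ with $V_0=0$. Summing gives $S_N+V_N=\mathrm{Var}(x_N)=Q_N$.

Conversely, suppose (2) holds with equality and $\kappa_nR_n>0$ for each $n<N$. Then every $\omega_n$ is positive, so (10) forces $\widetilde R_n=R_n$ for each $n\le N$. This means that $\hat x_{n-1}=\mathrm E[x_n\mid\mathcal H_{n-1}]$. By (7), it follows that $\hat x_n=\mathrm E[x_n\mid\mathcal H_n]$ for $n<N$. Therefore $\mathrm E[x_n-x_{n-1}\mid\mathcal H_{n-1}]=0$ for each $n\le N$. For $i<n$ we have $p_i>0$, and so

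$$\mathrm{Cov}(x_n-x_{n-1},x_i)=\mathrm{Cov}(x_n-x_{n-1},s_i)=0.$$

The increments are jointly Gaussian and uncorrelated, so they are independent. ∎

**Proof of Proposition 2.** Let $V=\sqrt c$ in part (i), and let $V$ solve (5) in part (ii). Write $b_n=\sigma_0^2+\sigma^2t_n$. Domination implies $\mathrm{Var}(x_n)\le Q_n\le b_n$.

Suppose first that the state is Gaussian, and consider the rule $V_n=\min\{R_n,V\}$. Under this rule, $s_n$ has value $u_n=(R_n-V)^+$ and precision $p_n=g(u_n)$, where

$$g(u)\equiv\frac1V-\frac1{V+u}$$

is increasing and concave. Let a superscript $B$ denote the same quantities under the Brownian motion. Then $V_n^B=\min\{b_n,V\}$ by induction, and $S_n^B=(b_n-V)^+$ by the equality case of Proposition 1.

We have $V_n\le V_n^B$ because $R_n\le b_n$. We also have $S_n\le S_n^B$. This is clear if $S_n=0$. Otherwise, let $m\le n$ be the last index with $u_m>0$. Then $V_m=V$, and Proposition 1 gives

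$$S_n=S_m\le b_m-V\le S_n^B.$$

The assumption $b_1\le V+\sigma^2$ ensures that $u_n^B\le\sigma^2$ for every $n$. Moreover, $u_n^B>0$ implies $u_{n+1}^B=\sigma^2$. So $(u_n^B)$ is non-decreasing. Hence, for any $\rho\in(0,1]$, the weights $w_n=\rho^{n-1}g'(u_n^B)$ are positive and non-increasing. Concavity and summation by parts give

$$\begin{aligned}\sum_{n=1}^N\rho^{n-1}(p_n-p_n^B)&\le\sum_{n=1}^Nw_n(u_n-u_n^B)\\&=w_N(S_N-S_N^B)+\sum_{n=1}^{N-1}(w_n-w_{n+1})(S_n-S_n^B)\le0.\end{aligned}$$

Taking $\rho=1$ proves (i). Now take $\rho=\delta$ and let $N\to\infty$. The rule costs no more under the dominated process than under the Brownian motion, where it is optimal. This proves (ii) for Gaussian states.

For a non-Gaussian state, consider the Gaussian process with the same means and covariances. The agent can use the non-random precisions and affine actions that the rule prescribes for that process. His expected losses then depend only on first and second moments, so he obtains the same value of (4). ∎

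**Proof of Proposition 3.** Fix $\alpha\in(0,1)$.

*Step 1: constructing the proxy.* Set $z_0=0$. Given a square-integrable $z_{n-1}$, consider the map

$$y\mapsto\mathrm E\left[\operatorname{median}\{z_{n-1},\,x_n,\,y+\alpha(x_n-y)\}\mid\mathcal H_{n-1}\right]$$

on square-integrable functions of $\mathcal H_{n-1}$. The median is 1-Lipschitz in each argument, so this map is an $L^2$ contraction with modulus at most $1-\alpha$. Let $y_n$ be its fixed point, and define

$$z_n\equiv\operatorname{median}\{z_{n-1},\,x_n,\,y_n+\alpha(x_n-y_n)\}.$$

Then $y_n=\mathrm E[z_n\mid\mathcal H_{n-1}]$, and $z_n$ is a function of $x_1,\dots,x_n$ and $\mathcal H_{n-1}$.

The median of three numbers lies between any two of them. Since $z_n$ lies between $z_{n-1}$ and $x_n$, Lemma A.1 applies, with the $U_i$ as the randomization device. Since $z_n$ lies between $x_n$ and $y_n+\alpha(x_n-y_n)$, Lemma A.2 applies conditionally on $\mathcal H_{n-1}$.

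Let $D_n\equiv\mathrm E[z_n\mid\mathcal H_n]-y_n$ be the agent's revision to his estimate of the proxy.

*Step 2: bounding $D_n$ from below.* Let $\phi_n(x_n)\equiv\mathrm E[\Delta_n\mid x_n,\mathcal H_{n-1}]$. Given $\mathcal H_{n-1}$, this is non-decreasing in $x_n$ and has mean zero. By (1), it also equals $\mathrm E[\Delta_n\mid x_1,\dots,x_n,\mathcal H_{n-1}]$. So Lemma A.2 gives

$$\begin{aligned}\mathrm E[D_n\Delta_n]&=\mathrm E[(z_n-y_n)\Delta_n]=\mathrm E[(z_n-y_n)\phi_n(x_n)]\\&\ge\alpha^2\,\mathrm E[x_n\phi_n(x_n)]=\alpha^2\,\mathrm E[x_n\Delta_n]=\alpha^2\,\mathrm E[\Delta_n^2].\end{aligned}$$

By the Cauchy-Schwarz inequality,

$$\mathrm E[D_n^2]\ge\alpha^4\,\mathrm E[\Delta_n^2].\tag{11}$$

*Step 3: bounding $D_n$ from above.* Let $d_n=z_n-z_{n-1}$ and $W_n=\mathrm E[\mathrm{Var}(z_n\mid\mathcal H_n)]$. Then

$$W_{n-1}=\mathrm E[\mathrm{Var}(z_n-d_n\mid\mathcal H_{n-1})]\ge\mathrm E[\mathrm{Var}(z_n\mid\mathcal H_{n-1})]-2\,\mathrm E[(z_n-y_n)d_n].$$

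The law of total variance gives $\mathrm E[\mathrm{Var}(z_n\mid\mathcal H_{n-1})]=W_n+\mathrm E[D_n^2]$. Summing over $n$ and using $W_0=0\le W_N$, we obtain

$$\sum_{n=1}^N\mathrm E[D_n^2]\le2\sum_{n=1}^N\mathrm E[(z_n-y_n)d_n].\tag{12}$$

I claim that

$$(z_n-y_n)d_n\le\frac{\alpha}{1-\alpha}(x_n-z_n)d_n.\tag{13}$$

The two sides are equal if $d_n=0$ or if $z_n=y_n+\alpha(x_n-y_n)$. In the remaining case, $z_n=x_n$ lies strictly between $z_{n-1}$ and $y_n+\alpha(x_n-y_n)$. Then $d_n$ and $x_n-y_n$ have opposite signs, so the left side of (13) is negative while the right side is zero.

Finally,

$$2(x_n-z_n)d_n\le2(x_n-z_n)d_n+d_n^2=(x_n-z_{n-1})^2-(x_n-z_n)^2.$$

Combining this with (11), (12), (13), and Lemma A.1 yields

$$\alpha^4S_N\le\frac{\alpha}{1-\alpha}\,\overline Q_N.$$

Choosing $\alpha=3/4$ proves (6).

*Step 4: the constant is at least $7/6$.* Let $\iota$ be a fair random sign. Independently, let $(X,Y)$ be uniform on $\{(1,1),(0,1),(-1,-1)\}$. For $\gamma>0$, let $(x_1,x_2,x_3)=\iota\cdot(\gamma,X,Y)$. Let $s_1$ and $s_3$ be perfect, and let $s_2$ report whether $X=1$. Given $s_1$, the second signal is a threshold test on $x_2$. So all three signals are monotone.

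Their values are $\gamma^2$, $1/2$, and $2/3$, so $S_3=7/6+\gamma^2$. In the limit $\gamma\to0$, every path moves exactly once and by one unit. Hence $\overline Q_3\to1$.

*Step 5: $Q_N$ does not suffice.* Let $N=2^L$ with $L\ge2$. In Lemma A.3, let the $\eta_I$ be independent fair signs. Independently, draw $J$ uniformly from $\{1,\dots,L-1\}$, and set $x_n=f_J(n)$. The lemma gives $Q_N\le4N/(L-1)$.

Let $s_1$ be perfect. It reveals $J$ because $|x_1|=2^{-J/2}$. Let later signals be perfect at the midpoint $a+2^{J-1}$ of each level-$J$ block after the first, and uninformative otherwise. These signals are monotone. Given $J$, there are $N/2^J-1$ such midpoints, and the signal at each one removes variance $2^J/4$. Thus

$$S_N\ge\frac{\mathrm E[N-2^J]}4\ge\frac N8\ge\frac{L-1}{32}\,Q_N.\qquad∎$$

**Proof of Proposition 4.** *Part (i).* For a square-integrable variable $X$, let $\Pi_nX\equiv\mathrm E[X\mid\mathcal H_n]-\mathrm E[X\mid\mathcal H_{n-1}]$. Martingale differences are orthogonal, so $\sum_n\mathrm E[(\Pi_nX)^2]\le\mathrm E[X^2]$.

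Let $[n]_j\equiv2^j\lfloor n/2^j\rfloor$ and $X_{nj}\equiv x_{[n]_j}-x_{[n]_{j+1}}$. Then $x_n=\sum_{j=0}^LX_{nj}$ for each $n\le N$. For fixed $j$, each $X_{nj}$ is either zero or one of the increments $x_{i2^j}-x_{(i-1)2^j}$. Grouping the indices $n$ by increment gives

$$\sum_{n=1}^N\mathrm E[(\Pi_nX_{nj})^2]\le\sum_{1\le i\le N/2^j}\mathrm E\left[(x_{i2^j}-x_{(i-1)2^j})^2\right]\le Q_N.$$

Since $\Delta_n=\sum_{j=0}^L\Pi_nX_{nj}$, Minkowski's inequality gives $\sqrt{S_N}\le(L+1)\sqrt{Q_N}$.

*Part (ii).* Suppose first that $N=2^L$. Let $e_1,\dots,e_N$ be independent fair signs. In Lemma A.3, let $\eta_I$ be the sign of $T_I\equiv\sum_{n\in I}e_n$, with $\eta_I=0$ if $T_I=0$. Let $f=\sum_jf_j$, and let $k_n$ be $f(n)$ rounded toward zero to an integer. Define

$$\theta(t_n)=k_n+\frac{e_n}4.$$

Negating all the signs negates the state, so it has mean zero and $x_n=\theta(t_n)$. Let $s_n$ be the state's fractional part. This signal has the form (1), and observing it is equivalent to observing $e_n$.

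We have $|x_n-f(n)|\le5/4$. So Lemma A.3 gives

$$|x_n-x_m|\le7\sqrt{n-m}+\frac52\le10\sqrt{n-m}$$

for $0\le m<n\le N$. Hence $q(A)\le100N$ for every set $A$ and every path, and $0<\overline Q_N\le100N$.

Next, $\mathrm E[T_I^2]=|I|$ and $\mathrm E[T_I^4]\le3|I|^2$. By Hölder's inequality,

$$\mathrm E|T_I|\ge\frac{\mathrm E[T_I^2]^{3/2}}{\mathrm E[T_I^4]^{1/2}}\ge\sqrt{|I|/3}.$$

By symmetry, $\mathrm E[\eta_Ie_n]=\mathrm E|T_I|/|I|\ge1/\sqrt{3|I|}$ for each $n\in I$. The heights $\min\{n-a,a+|I|-n\}$ sum to $|I|^2/4$ over $n\in I$. So block $I$ contributes at least $|I|/(4\sqrt3)>|I|/7$ to $\sum_n\mathrm E[f(n)e_n]$. The block lengths sum to $N$ at each of the $L$ levels. Since $|k_n-f(n)|<1$, it follows that

$$\sum_{n=1}^N\mathrm E[x_ne_n]\ge N\left(\frac L7-1\right).$$

Now $e_n$ is a function of $\mathcal H_n$ and is independent of $\mathcal H_{n-1}$, so $\mathrm E[\Delta_ne_n]=\mathrm E[x_ne_n]$. Two applications of the Cauchy-Schwarz inequality give

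$$S_N\ge\sum_{n=1}^N\mathrm E[x_ne_n]^2\ge N\left(\frac L7-1\right)^2\ge\left(\frac{L-7}{70}\right)^2\overline Q_N.$$

For general $N$, use this construction for the first $2^L$ periods and hold the state fixed afterward. Doing so does not lower the total value and preserves the bound $q(A)\le100\cdot2^L$. ∎
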